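# Greedy Features Compete with Every Shift-Invariant Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised construction of cosine features is meant to remove the need to choose a kernel, but its known guarantees are much weaker than those for a well chosen kernel. We close this gap, up to logarithmic factors, in every fixed dimension. We give a polynomial-time greedy procedure that attains the risk bound of kernel ridge regression for all shift-invariant kernels at once. It needs only about as many features as the effective dimension of the best kernel. The result holds for a class of input distributions that includes every bounded distribution perturbed by Gaussian noise. With windowed features, it also holds for every density bounded above and below on a cube. No separation of frequencies or incoherence is assumed. The procedure adds a small block of neighboring frequencies at each step. We show that adding one frequency at a time is near-optimal where a smooth input density is large, and that it can lose a square root in the overall error.

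## 1 Introduction

A kernel method is only as good as its kernel. Given $m$ examples and a regularization parameter $\lambda$, the standard bound on the excess risk of ridge regression with a kernel $k$ is of order

$$\mathcal A_k(\lambda)+\mathcal D_k(\lambda)/m, \tag{1}$$

where $\mathcal A_k$ is the regularized approximation error and $\mathcal D_k$ is the effective dimension [6]. If $k$ is shift-invariant, roughly $\mathcal D_k(\lambda)$ suitably sampled Fourier features attain this bound [2, 15]. For a fixed target, (1) can be of order $1/m$ for one kernel and of order one for another.

Oglic and Gärtner [19] proposed to avoid the choice by fitting cosine features greedily to residuals. The convex hull of such features contains, after scaling, every shift-invariant reproducing kernel Hilbert space. This leads to a squared error of order $1/n$ with $n$ features and an excess risk of order $m^{-1/2}$. These rates cannot distinguish a target for which an excellent kernel exists from one for which none does. They leave open whether labels can take the place of knowing the right kernel.

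We show that they can. Our main result (Theorem 8) bounds the excess risk of one greedy algorithm by the infimum of (1) over shift-invariant kernels. It loses a constant factor in the first term and a polylogarithmic factor in the second. The spectral measure may be singular, anisotropic, or multimodal. The only requirement on it is that little of its mass lies outside the range of frequencies being searched.

The obstacle is computational. Exhaustive search over sets of frequencies takes exponential time, and fast rates for greedy search usually require small sets of features to be well conditioned. Cosine features are far from that, because logarithmically many of them can cancel to polynomial accuracy on the data. We use a different property: their span is invariant under convolution, whichever frequencies have been selected.

We reduce kernels to blocks of frequencies in Section 2.2, prove geometric convergence in Section 2.3, and derive the risk bounds in Section 2.4. The algorithm is given in Section 2.5. Section 3 analyzes the selection of one frequency at a time, and Section 4 discusses related work and limitations.

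## 2 Greedy construction with blocks of features

This section introduces the setting and the features, and then treats convergence and generalization. All proofs are in Appendix B.

### 2.1 Overview

Examples $(x,y)$ are drawn independently from a measure $\rho$ on $X\times[-1,1]$, where $X=[-\pi,\pi)^d$. The target is $f(x)=\mathbb E[y\mid x]$, and the excess risk of $h$ is $\|h-f\|_\rho^2$. We normalize $dx$ to have mass one on $X$, and write $\|\cdot\|_2$ for the norm of $L^2(dx)$ and $|\cdot|_\infty$ for the maximum norm of a vector. The inputs have a density $p$ with respect to $dx$, extended by zero outside $X$.

Frequencies are searched up to a radius $s$. We fix an integer $M\ge\max\{m,s,4\}$, to be thought of as polynomial in $m$.

**Definition 1.** *Let $\kappa\ge1$ and let $\ell\le M$ be a positive integer. The input distribution is $(\kappa,\ell)$-regular if*

$$p(x)+1/M\le\kappa\,\big(p(x')+1/M\big)\quad\text{for all }x,x'\in\mathbb R^d\text{ with }|x-x'|_\infty\le1/\ell .$$

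*It is $\ell$-smooth if this holds with $\kappa=1+2^{-d/2-4}$ and, uniformly on $X$, $p$ is within $M^{-3}$ of a trigonometric polynomial of degree at most $\ell$ in each variable.*

Smoothness is needed only in Section 3. Throughout, $C,C_0,C_1,\dots$ denote constants that depend only on $d$ and $\kappa$.

**Proposition 1.**

*(i) Let $x=x_0+\sigma\xi$, where $x_0$ has any distribution on $[-1,1]^d$ and $\xi$ is an independent standard Gaussian vector. Condition on $|x|_\infty<R=4+C\sigma\sqrt{\log M}$, which has probability at least $1-M^{-2}$, and rescale to $X$. The result is $\ell$-smooth with $\ell=O(\sigma^{-2}+\log M)$.*

*(ii) The density proportional to $\zeta(x)=\prod_i\exp\big(-1/(1-x_i^2/\pi^2)\big)$ is $(2,\ell)$-regular with $\ell=O(\log^2M)$.*

*(iii) Multiplying a regular density by a measurable function bounded between two positive constants changes only $\kappa$.*

Here we suppose that the stated $\ell$ is at most $M$, since otherwise our risk bounds are trivial. The conditioning in (i) changes risks by $O(1/M)$ and approximation errors by at most a factor of two. Our risk bounds therefore hold for the unconditioned distribution as well.

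### 2.2 Greedy features

Let $e_w(x)=e^{i\langle w,x\rangle}$. We fit complex coefficients and take the real part at the end, so each frequency contributes one feature $a\cos(\langle w,x\rangle+\vartheta)$.

By a *kernel* we mean $k(x,x')=\int e_w(x-x')\,d\mu(w)$, where $\mu$ is a symmetric probability measure. By Bochner's theorem, this covers all normalized continuous shift-invariant kernels. If $\mathcal H_k$ is its Hilbert space and $L_k$ is its integral operator on $L^2_\rho$, then

$$\mathcal A_k(\lambda)=\inf_{g\in\mathcal H_k}\|f-g\|_\rho^2+\lambda\|g\|_{\mathcal H_k}^2,\qquad \mathcal D_k(\lambda)=\operatorname{tr}L_k(L_k+\lambda)^{-1}.$$

We call $(k,\lambda)$ *admissible* if $M^{-2}\le\lambda\le1$ and $\mu(|w|_\infty>s)\le\lambda$. The next proposition replaces a kernel by an element of

$$\Sigma_K=\Big\{\sum_{j=1}^Kc_je_{w_j}\ \Big|\ w_j\in\mathbb R^d,\ |w_j|_\infty\le s,\ \sum_j|c_j|\le M^2\Big\}.$$

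It is a version of known results on leverage sampling [2, 14] that also controls the coefficients.

**Proposition 2.** *For every input distribution and every admissible $(k,\lambda)$, there is $g\in\Sigma_K$ with $K\le C\mathcal D_k(\lambda)\log M$ and $\|f-g\|_\rho^2\le18\,\mathcal A_k(\lambda)$.*

Our algorithm uses integer frequencies. For a finite $S\subset\mathbb Z^d$, let $V_S=\operatorname{span}\{e_u\mid u\in S\}$. Given a width $b$, define for $z\in\mathbb Z^d$ a *tile* and a *block*,

$$A_z=bz+\{0,\dots,b-1\}^d,\qquad B_z=bz+\{-b,\dots,2b-1\}^d.$$

The tiles partition $\mathbb Z^d$, while the blocks overlap. The search ranges over $\mathcal Z=\{z\mid |z|_\infty\le s/b+3\}$.

Unless stated otherwise, the inputs are from now on $(\kappa,\ell)$-regular. In the analysis we take

$$J=2\lceil C_0\log M\rceil,\qquad 9\ell J\le b\le18\ell J,\qquad 1/M\le\nu\le1, \tag{2}$$

where $C_0$ is sufficiently large and $\nu$ is a ridge parameter. For the examples in Proposition 1, with $\sigma$ fixed, a block has polylogarithmically many frequencies.

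**Proposition 3.** *For every $g\in\Sigma_K$ there are a set $U\subset\mathbb Z^d$ and a function $g'\in V_U$ with*

$$\|f-g'\|_\rho^2+\nu\|g'\|_2^2\le C\big(\|f-g\|_\rho^2+\nu\big).$$

*The set $U$ lies within distance $b$ of the frequencies of $g$. It meets at most $5^dK$ blocks, all indexed by $\mathcal Z$.*

### 2.3 Convergence

Let $\rho'$ be either $\rho$ or an empirical measure, and put

$$\mathcal E(h)=\int|y-h(x)|^2d\rho'+\nu\|h\|_2^2,\qquad \|h\|_*^2=\int|h|^2d\rho'+\nu\|h\|_2^2 .$$

By Parseval's identity, the penalty is the usual ridge penalty on the coefficients. For $\rho'=\rho$, the norm $\|\cdot\|_*$ equals the norm $\|\cdot\|_\omega$ of $L^2(\omega\,dx)$, where $\omega=p+\nu$.

**Definition 2.** *The block-greedy sequence starts from $S_0=\emptyset$ and $h_0=0$. At step $t$ it picks $z\in\mathcal Z$ minimizing $\min_{v\in V_{B_z}}\mathcal E(h_t+v)$. It then sets $S_{t+1}=S_t\cup B_z$ and lets $h_{t+1}$ minimize $\mathcal E$ over $V_{S_{t+1}}$.*

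The analysis uses filters that cut a function into pieces with localized spectra. Let $\theta$ be the distribution of a sum of $J$ independent uniform points of $\{-9\ell,\dots,9\ell\}^d$. For a finite $A\subset\mathbb Z^d$, define the convolution operator $T_A$ by

$$T_Ae_u=(1_A*\theta)(u)\,e_u .$$

The weight $\omega$ can vary by a factor of $M$ or more across $X$. Nevertheless, these filters behave almost as they do for a constant weight.

**Lemma 4.** *Let $A^1,\dots,A^r\subset\mathbb Z^d$ be disjoint and of total size at most $Mb^d$. Let $T=(T_{A^1},\dots,T_{A^r})$. In the operator norm from $L^2(dx)$ to $L^2(dx;\mathbb C^r)$,*

$$\|\omega^{1/2}T\omega^{-1/2}-T\|\le2^{d/2+1}(\kappa-1)+1/8 .$$

*In particular, $\sum_j\|T_{A^j}h\|_\omega^2\le\Gamma\|h\|_\omega^2$ with $\Gamma=2^{d+2}\kappa^2$.*

Consider the correction that would result from adding all of $U$ to the current frequencies. Filtering it near $U$ changes it only by an element of the current span, in which the fit is already optimal. The filtered pieces therefore account for the whole possible improvement. Each piece lies in one block, and Lemma 4 bounds their total energy. Some block must then make substantial progress.

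**Theorem 5.** *Suppose $U$ meets at most $r\le M$ blocks, all indexed by $\mathcal Z$. Suppose also that $\beta^{-1}\|h\|_\omega^2\le\|h\|_*^2\le\beta\|h\|_\omega^2$ whenever the spectrum of $h$ is covered by $n+r$ blocks indexed by $\mathcal Z$. Then*

$$\mathcal E(h_n)\le\min_{g'\in V_U}\mathcal E(g')+\exp\Big(-\frac{n}{\beta^2\Gamma r}\Big).$$

For $\rho'=\rho$ we have $\beta=1$. Taking $\nu=1/M$, we find that $CK\log M$ steps give squared error at most $C(\|f-g\|_\rho^2+1/M)$ for every $g\in\Sigma_K$, however close its frequencies are to one another.

### 2.4 Generalization bound

Let $\|\cdot\|_m$ be the empirical $L^2$ norm on $m$ examples. Let $\|h\|_A$ be the sum of the absolute values of the coefficients of $h$. The following comparison is of a standard type [10, 22].

**Proposition 6.** *Let $F\subset\mathbb Z^d$ have at most $(13M)^d$ elements. With probability at least $1-1/M$, every $h\in V_F$ satisfies*

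$$\|h\|_m^2\le C\big(\|h\|_\rho^2+\|h\|_A^2\log^3M/m\big),$$

*as well as the same inequality with $\|\cdot\|_m$ and $\|\cdot\|_\rho$ exchanged.*

A ridge penalty proportional to the number of features absorbs the additive term. Write $\bar h$ for the real part of $h$ clipped to $[-1,1]$.

**Theorem 7.** *Run $n$ block-greedy steps on $m$ examples, with $b$ as in (2) and $\nu=n(3b)^d\log^3M/m\le1$. If $n\ge C_1K\log M$, then for every $g\in\Sigma_K$,*

$$\mathbb E\|\bar h_n-f\|_\rho^2\le C\big(\|f-g\|_\rho^2+\nu\big).$$

Algorithm 2 chooses $b$ and $n$ on a validation sample, which gives our main result.

**Theorem 8.** *For $(\kappa,\ell)$-regular inputs, the output $\hat f$ of Algorithm 2 satisfies*

$$\mathbb E\|\hat f-f\|_\rho^2\le C\inf_{K\ge1,\ g\in\Sigma_K}\Big(\|f-g\|_\rho^2+\ell^d\log^{d+4}M\,\frac Km\Big). \tag{3}$$

*Consequently,*

$$\mathbb E\|\hat f-f\|_\rho^2\le C\inf_{(k,\lambda)\ \mathrm{admissible}}\Big(\mathcal A_k(\lambda)+\ell^d\log^{d+5}M\,\frac{\mathcal D_k(\lambda)}m\Big). \tag{4}$$

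*For each admissible pair, the corresponding bound is attained by a candidate of Algorithm 2 with at most $C\mathcal D_k(\lambda)\,\ell^d\log^{d+2}M$ cosine features.*

A density that jumps at the boundary of its support is not regular. On a cube, this can be handled by running the algorithm on $O(\log^dM)$ boxes. The features are then cosines restricted to boxes.

**Corollary 9.** *Let the input density on $[0,1]^d$ be any measurable function with values in $[1/\kappa,\kappa]$. An estimator assembled from $O(\log^dM)$ runs of Algorithm 2 satisfies*

$$\mathbb E\|\hat f-f\|_\rho^2\le C\inf_{(k,\lambda)\ \mathrm{admissible}}\Big(\mathcal A_k(\lambda)+\log^{4d+5}M\,\frac{\mathcal D_k(\lambda)}m\Big).$$

### 2.5 Algorithm

Algorithm 1 implements Definition 2, and Algorithm 2 selects its parameters. Neither uses a kernel, the input density, or the values of $\kappa$ and $\ell$.

---
**Algorithm 1** BLOCKDESCENT

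**Input:** $m$ examples, radius $s$, width $b$, number of steps $n$, ridge parameter $\nu$

1. $S\leftarrow\emptyset$ and $h\leftarrow0$
2. **repeat** $n$ times:
   - $z\leftarrow\arg\min_{z\in\mathcal Z}\min_{v\in V_{B_z}}\mathcal E(h+v)$
   - $S\leftarrow S\cup B_z$ and $h\leftarrow\arg\min_{v\in V_S}\mathcal E(v)$
3. **return** $\bar h$

---
**Algorithm 2** BLOCK FEATURE CONSTRUCTION

**Input:** $m$ training examples, $m$ validation examples, $s$, $M$

1. Start with the zero function as the only candidate.
2. **for** all powers of two $b,n\ge1$ with $\nu=n(3b)^d\log^3M/m\le1$, add the output of BLOCKDESCENT on the training examples as a candidate.
3. **return** the candidate with the smallest squared error on the validation examples.

---

Every candidate has at most $m$ features. Each inner minimization is a ridge regression on one block, and all blocks have the same Gram matrix. For fixed $d$, the total cost is $(1+s)^d\operatorname{poly}(m)$ arithmetic operations.

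## 3 One frequency at a time

The method in [19] selects individual frequencies. To see what blocks contribute, we study such a rule at the population level, with $\rho'=\rho$ and $\nu=1/M$. The *single-frequency sequence* adds a frequency $u\in\mathbb Z^d\setminus S_t$ that maximizes $|\langle f-h_t,e_u\rangle_\rho|$, and then refits by ridge regression.

**Theorem 10.** *Let the inputs be $\ell$-smooth, let $K\ge1$ and $g\in\Sigma_K$, and suppose $N=\lceil C_2K(\ell\log^2M)^d\rceil\le M$. Then, for some $t<2N$, the single-frequency sequence satisfies*

$$\int|f-h_t|^2\,\frac{p}{\|p\|_\infty}\,d\rho\le C\big(\|f-g\|_\rho^2+1/M\big).$$

By Proposition 2, this rule also competes with every kernel on any region where the density is comparable to its maximum. The proof establishes a screening property. After $g'$ is projected off any set of features, its residual correlates only with frequencies near the spectrum of $g'$, up to a negligible error.

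For the overall error, the Cauchy–Schwarz inequality gives $\|f-\bar h_t\|_\rho^2\le2\|(f-h_t)p\|_2$. Thus a comparator with squared error $O(1/M)$ leads to squared error about $M^{-1/2}$. The loss of a square root is real.

**Proposition 11.** *For every $\eta>0$ there are $c>0$ and arbitrarily large $M$ for which the following holds with $d=1$. There are an $O(\log M)$-smooth input distribution, a target $f$, and $g\in\Sigma_{O(\log M)}$ with $\|f-g\|_\rho^2\le4/M$, such that the single-frequency sequence satisfies*

$$\|f-\bar h_t\|_\rho^2\ge M^{-1/2-\eta}\quad\text{for all }t\le M^c .$$

On the same problem, the block-greedy sequence reaches squared error $O(1/M)$ with polylogarithmically many features.

## 4 Discussion

**Flexibility.** Suppose that $f\in\mathcal H_k$, that the eigenvalues of $L_k$ decay as $j^{-\alpha}$ with $\alpha>1$, and that $\mu$ has a finite moment of some positive order. Take $s$ to be a sufficiently large power of $m$. Then (4) gives the rate $m^{-\alpha/(\alpha+1)}$ up to logarithms, which is minimax for this eigenvalue decay [6]. If $\mu$ is a mixture of $Q$ Gaussians with bounded covariances, the model used by à la carte [27], the rate is $(Q+\|f\|_{\mathcal H_k}^2)/m$ up to logarithms. The same algorithm attains both rates.

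**Scalability and scope.** These are results for fixed dimension, and the logarithmic factors are not optimized. A running time polynomial in $d$ should not be expected, since learning one noisy cosine under Gaussian inputs is hard under lattice assumptions [25]. We do not cover arbitrary input distributions, or even the uniform distribution on a ball. For arbitrary designs, sparse regression is hard [8], but we do not know whether this persists for cosine designs in fixed dimension. Theorem 10 has no finite-sample counterpart here.

**Other approaches.** Analyses of random Fourier features [21] in terms of the effective dimension [1, 2, 15] take the kernel as given. Bullins et al. [4] select Fourier peaks iteratively and prove margin guarantees. Oracle inequalities for multiple kernel learning [13] concern finite families and depend on how correlated their spaces are. Meyer and Musco [18] bound the sample cost of tuning spectral mixtures in one dimension, without an efficient algorithm. We are not aware of an earlier polynomial-time guarantee of the form (4).

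General bounds for greedy learning give the slow rate [3]. The improvement by Siegel and Xu [24] depends on the entropy of the whole dictionary, so it does not adapt to a small unknown part of it. Geometric convergence is known under restricted eigenvalue conditions [23, 28], and our proof ends with the same recursion. In the example of Proposition 11, however, the restricted condition number is a power of $M$. Kelner et al. [12] treat other ill-conditioned designs by explicit preconditioning.

The closest techniques come from signal recovery. Filters that reproduce a shift-invariant subspace are central to the work of Juditsky and Nemirovski [11] and Ostrovskii [20] on denoising over a grid. The latter also uses a multiscale treatment of the boundary, as we do in Corollary 9. Interpolation without a frequency gap has been studied with chosen queries on an interval [5, 7]. Liu, Li and Moitra [16] obtain nearly linear sparsity there by localizing in frequency. Our filters appear only in the analysis, where they act modulo the features already selected. This is what allows random multivariate inputs with an unknown density. The screening property is related to the screening effect in kriging [26], and its proof follows the iterated cutoff argument of Målqvist and Peterseim [17].

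## A Preliminaries

We use Hoeffding's inequality and the following two standard results. The first is a consequence of Bernstein's inequality.

**Proposition A.1.** *Let $\rho_m$ be the empirical measure of $m$ examples. For a fixed event $E$, with probability at least $1-2e^{-t}$, both $\rho_m(E)\le2\rho(E)+2t/m$ and $\rho(E)\le2\rho_m(E)+2t/m$.*

**Theorem A.2.** *[9, Theorem 7.1] Let $\hat f$ minimize the squared error on $m$ independent validation examples among $N$ candidates $f_j$ with values in $[-1,1]$. Then*

$$\mathbb E\|\hat f-f\|_\rho^2\le2\min_j\mathbb E\|f_j-f\|_\rho^2+C(1+\log N)/m .$$

We also record three consequences of Definition 1.

First, since $\nu\ge1/M$, we have $\omega(x)\le\kappa\,\omega(x')$ whenever $|x-x'|_\infty\le1/\ell$.

Second, the same holds for the distance on $X$ viewed as a torus. Indeed, if $x$ is within $1/\ell$ of a nontrivial periodic copy of $x'$, that copy lies outside $X$. Hence $\omega(x)\le\kappa\nu\le\kappa\,\omega(x')$.

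Third, integrating over $x'$ and using $\int\omega\,dx\le2$ gives $\|\omega\|_\infty\le2\kappa(\pi\ell)^d$.

## B Proofs

**Proof of Proposition 1.** (i) Put $\Lambda=R/\sigma\ge C\sqrt{\log M}$. The density $q$ of $x$ satisfies $|\partial_i\log q|\le(|x_i|+1)/\sigma^2$. After rescaling, $\log(p+1/M)$ is therefore $O(\Lambda^2)$-Lipschitz inside $X$.

Since $R-1\ge3R/4$, Gaussian tail bounds show that each of the following is $O(\Lambda^de^{-\Lambda^2/4})$:

- the probability removed by conditioning;
- the boundary values of $p$;
- the uniform distance between $p$ and the periodization of the rescaled unconditioned density.

For $C$ large, this quantity is an arbitrarily small multiple of $M^{-3}$. The jump of $\log(p+1/M)$ across the boundary is then negligible, and the required regularity holds with $\ell$ a large multiple of $\Lambda^2$.

The Fourier coefficients of the periodization are bounded by $\exp(-\pi^2|u|^2/2\Lambda^2)$. Their sum over $|u|_\infty>\ell$ is also $O(\Lambda^de^{-\Lambda^2/4})$, which proves smoothness.

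(ii) We have $|\partial_ip|\le Cp\log^2(C/p)\le C(p+1/M)\log^2M$. Thus $\log(p+1/M)$ is $O(\log^2M)$-Lipschitz on $\mathbb R^d$.

(iii) The function $p+1/M$ changes by a bounded factor. ∎

**Proof of Proposition 2.** Define $\Psi:L^2(\mu)\to L^2_\rho$ by $\Psi\alpha=\int\alpha(w)e_w\,d\mu$. Then $L_k=\Psi\Psi^*$ and $\|L_k\|\le1$. Consider the Hilbert norm

$$[h]^2=\langle h,(L_k+\lambda)^{-1}h\rangle_\rho=\min_\alpha\ \|\alpha\|^2+\lambda^{-1}\|h-\Psi\alpha\|_\rho^2 .$$

It satisfies $\|h\|_\rho^2\le2[h]^2$ and $\lambda[f]^2=\mathcal A_k(\lambda)\le1$. Moreover, $\int[e_w]^2d\mu=\mathcal D$, where $\mathcal D=\mathcal D_k(\lambda)\ge1/2$.

We use the multilevel idea of [14], starting from $f_0=f$. Given $f_t$, let $\alpha$ attain the minimum above, and let $\alpha'$ be its restriction to $|w|_\infty\le s$. By admissibility and the Cauchy–Schwarz inequality,

$$\|f_t-\Psi\alpha'\|_\rho\le\|f_t-\Psi\alpha\|_\rho+\sqrt\lambda\,\|\alpha\|\le\sqrt{2\lambda}\,[f_t].$$

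Draw $\lceil16\mathcal D\rceil$ independent frequencies with density $q(w)=[e_w]^2/\mathcal D$ relative to $\mu$. Let $g_t$ be the average of the corresponding functions $\alpha'(w)e_w/q(w)$, and put $f_{t+1}=\Psi\alpha'-g_t$. Then

$$\mathbb E[f_{t+1}]^2\le\frac{\mathcal D\|\alpha'\|^2}{\lceil16\mathcal D\rceil}\le\frac{[f_t]^2}{16},\qquad \mathbb E\|g_t\|_A\le\|\alpha'\|\le[f_t].$$

By Markov's inequality, some outcome has both $[f_{t+1}]\le[f_t]/2$ and $\|g_t\|_A\le2[f_t]$. Fix such an outcome.

Let $g$ be the sum of the $g_t$ over $\lceil\log_2M\rceil$ rounds. The last remainder has $L^2_\rho$ norm at most $\sqrt2\,[f]/M\le\sqrt{2\lambda}\,[f]$. Summing the errors gives $\|f-g\|_\rho\le3\sqrt{2\lambda}\,[f]$. Finally, $\|g\|_A\le4[f]\le4M\le M^2$. ∎

**Proof of Proposition 3.** Let $\Phi$ be the probability density on $\mathbb R^d$ proportional to

$$\prod_i\Big(\frac{\sin9\ell t_i}{9\ell t_i}\Big)^J .$$

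Its spectrum lies in $[-b,b]^d$. In one dimension, the unnormalized mass outside $[-1/\ell,1/\ell]$ is at most $2\cdot9^{1-J}/9\ell$, and the total mass is at least $2(\sin1)^J/9\ell$. Hence the mass $\varepsilon$ of $\Phi$ on $|t|_\infty>1/\ell$ satisfies $\varepsilon\le de^{-J}\le M^{-3}$.

Let $E=\{x\in\mathbb R^d\mid\omega(x)\ge2\kappa\nu\}\subset X$. Define $g'$ as the periodization of the integrable function $(1_E*\Phi)g$:

$$g'(x)=\int\Phi(t)\sum_{j\in\mathbb Z^d}1_E(x+2\pi j-t)\,g(x+2\pi j)\,dt .$$

Its Fourier coefficients vanish outside $U=\mathbb Z^d\cap\bigcup_j(w_j+[-b,b]^d)$. Each of these $K$ cubes meets at most $5^d$ blocks, all indexed by $\mathcal Z$.

For each $t$, at most one term of the sum is nonzero. Every point within $1/\ell$ of $E$ has $p\ge\nu$ and therefore lies in $X$. So for $x\in X$ and $|t|_\infty\le1/\ell$, only $j=0$ can contribute. It follows that

$$|g'-\chi g|\le M^2\varepsilon\le1/M\ \text{ on }X,\qquad\text{where }\chi(x)=\int_{|t|_\infty\le1/\ell}\Phi(t)1_E(x-t)\,dt .$$

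The function $\chi$ takes values in $[0,1]$. It vanishes where $p<\nu$, and it equals $1-\varepsilon$ where $\omega\ge2\kappa^2\nu$. Since $|f|\le1$,

$$\|f-\chi g\|_\rho^2\le2\|f-g\|_\rho^2+2(\varepsilon^2+2\kappa^2\nu),$$

$$\nu\|\chi g\|_2^2\le2\nu\int_{p\ge\nu}|f-g|^2dx+2\nu\le2\|f-g\|_\rho^2+2\nu .$$

Together with $\nu\ge1/M$, these bounds prove the claim. ∎

**Proof of Lemma 4.** The symbols $1_{A^j}*\theta$ are nonnegative and sum to at most one, so $\|T\|\le1$. The convolution kernel of $T_A$ on the torus is

$$\Big(\sum_{u\in A}e_u(t)\Big)\prod_i\Big(\frac{\sin((18\ell+1)t_i/2)}{(18\ell+1)\sin(t_i/2)}\Big)^J .$$

Put $\delta=1/2\ell$. For $\delta\le|t_i|\le\pi$, the fraction has modulus at most $\pi/9<1/e$. The first factor has $L^1$ norm at most $|A|^{1/2}$.

Write $T=T^0+T'$, where the kernels of $T^0$ are those of $T$ restricted to $|t|_\infty\le\delta$. Then $\|T'\|\le e^{-J}(Mb^d)^{1/2}$. Conjugation by $\omega^{1/2}$ increases a norm by a factor of at most

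$$(\|\omega\|_\infty/\nu)^{1/2}\le(2\kappa\pi^dM^{d+1})^{1/2}.$$

Since $b\le18MJ$, a sufficiently large $C_0$ makes both $\|T'\|$ and $\|\omega^{1/2}T'\omega^{-1/2}\|$ at most $1/16$. In particular, $\|T^0\|\le2$.

It remains to bound $G=\omega^{1/2}T^0\omega^{-1/2}-T^0$. Let $N_c\subset N_c'$ be the cubes on the torus with center $c$ and radii $\delta$ and $2\delta$. On $N_c'$, the function $\phi=(\omega/\omega(c))^{1/2}$ lies between $\kappa^{-1/2}$ and $\kappa^{1/2}$. On $N_c$,

$$Gh=\big((\phi-1)T^0\phi^{-1}+T^0(\phi^{-1}-1)\big)(h1_{N_c'}).$$

Therefore $\int_{N_c}|Gh|^2dx\le4(\kappa-1)^2\int_{N_c'}|h|^2dx$. Integrating over $c$ gives $\|G\|\le2^{d/2+1}(\kappa-1)$, which proves the first claim. The second follows because $9/8+2^{d/2+1}(\kappa-1)\le\sqrt\Gamma$. ∎

**Proof of Theorem 5.** Fix $t<n$ and expand

$$\mathcal E(h_t+v)=\mathcal E(h_t)-2\operatorname{Re}\Lambda(v)+\|v\|_*^2,$$

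where $\Lambda$ is linear. Optimality of $h_t$ means that $\Lambda$ vanishes on $V_{S_t}$. Let $G$ be the decrease of $\mathcal E$ achieved by the selected block before refitting. Then

$$|\Lambda(v)|\le\sqrt G\,\|v\|_*\quad\text{for all }z\in\mathcal Z\text{ and }v\in V_{B_z}.$$

Let $h_t+\varphi$ minimize $\mathcal E$ over $V_{S_t\cup U}$. The resulting decrease is $\Delta=\Lambda(\varphi)=\|\varphi\|_*^2$, and it satisfies $\Delta\ge\mathcal E(h_t)-\min_{V_U}\mathcal E$.

The symbols of the operators $T_{A_z}$, $z\in\mathbb Z^d$, sum to one, and the symbol of $T_{A_z}$ is supported in $B_z$. Let $Z$ index the blocks that meet $U$. The symbols with $z\in Z$ then sum to one on $U$, so

$$\varphi-\sum_{z\in Z}T_{A_z}\varphi\in V_{S_t}.$$

Applying $\Lambda$, and then the norm comparison and Lemma 4, we obtain

$$\Delta=\sum_{z\in Z}\Lambda(T_{A_z}\varphi)\le\Big(Gr\sum_{z\in Z}\|T_{A_z}\varphi\|_*^2\Big)^{1/2}\le\big(Gr\beta^2\Gamma\Delta\big)^{1/2}.$$

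Thus $G\ge\Delta/(\beta^2\Gamma r)$. The gap $\mathcal E(h_t)-\min_{V_U}\mathcal E$ starts at most at one and never increases. While it is positive, each step multiplies it by at most $1-1/(\beta^2\Gamma r)$. ∎

**Proof of Proposition 6.** By homogeneity, assume $\|h\|_A=1/2$. Then $h$ is a convex combination of the functions $0$, $\pm e_u$, and $\pm ie_u$ with $u\in F$.

For a dyadic $\tau\in[1/M,1]$, let $\tilde h$ be the average of $q=\lceil128\tau^{-2}\log M\rceil$ independent draws from this combination. Hoeffding's inequality, applied to the real and imaginary parts, gives for each $x$

$$\mathbb P\big[|\tilde h(x)-h(x)|>\tau/4\big]\le4e^{-q\tau^2/64}\le1/M .$$

There are at most $(4|F|+1)^q$ possible functions $\tilde h$, regardless of $h$. Apply Proposition A.1 to all the events $\{|\tilde h|>3\tau/4\}$, with $t=q\log(4|F|+1)+3\log M$. With probability at least $1-1/M$, its conclusions hold for all these events and all $\tau$. Averaging over $\tilde h$ then gives, for all $h$ and $\tau$,

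$$\rho_m(|h|>\tau)\le2\rho(|h|>\tau/2)+C\tau^{-2}\log^2M/m,$$

and the same with $\rho$ and $\rho_m$ exchanged.

For $0\le a\le1$ we have

$$a^2\le4\sum_\tau\tau^21[a>\tau]+4M^{-2},\qquad \sum_\tau\tau^21[a>\tau/2]\le6a^2 .$$

Multiplying the probability bounds by $\tau^2$ and summing over the $O(\log M)$ values of $\tau$ completes the proof. ∎

**Proof of Theorem 7.** Take $g'$ and $U$ from Proposition 3. They do not depend on the sample. Put $D=(3b)^d$ and $r=5^dK\le n$. Let $\mathcal V$ be the set of functions whose spectrum is covered by $2n$ blocks indexed by $\mathcal Z$.

Since $\nu\le1$, we have $b,n\le m$, so the searched blocks contain at most $(13M)^d$ frequencies. For $h\in\mathcal V$ we have $\|h\|_A^2\le2nD\|h\|_2^2$. The additive term in Proposition 6 is thus at most $C\nu\|h\|_2^2$. With probability at least $1-1/M$, the hypothesis of Theorem 5 therefore holds with $\beta$ depending only on $d$. For $C_1$ large, it gives

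$$\mathcal E(h_n)\le\mathcal E(g')+1/M. \tag{5}$$

Conditionally on the inputs, the variables $\xi_i=y_i-f(x_i)$ are independent, centered, and bounded. The set $\mathcal V$ is a union of at most $(13M)^{2nd}$ subspaces of real dimension at most $4nD$. Apply Hoeffding's inequality on a $1/2$-net of the empirical unit sphere of each subspace, of size at most $5^{4nD}$. With probability at least $1-1/M$, this gives

$$|\langle\xi,v\rangle_m|\le C\sqrt\nu\,\|v\|_m\quad\text{for all }v\in\mathcal V.$$

Assume both events hold. Put $v=h_n-g'\in\mathcal V$ and $W=\|f-g'\|_m^2+\nu\|g'\|_2^2$. Expanding (5) yields

$$\|f-h_n\|_m^2+\nu\|h_n\|_2^2\le W+C\sqrt\nu\,\|v\|_*+1/M .$$

Hence $\|v\|_*^2\le4W+C\sqrt\nu\,\|v\|_*+2/M$, and so

$$\|v\|_\rho^2\le\beta\|v\|_*^2\le C(W+\nu).$$

Proposition 3 bounds both $\mathbb EW$ and $\|f-g'\|_\rho^2$ by $C(\|f-g\|_\rho^2+\nu)$. Taking real parts and clipping cannot increase the error. The exceptional events contribute at most $8/M\le8\nu$. ∎

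**Proof of Theorem 8.** Fix $K$ and $g\in\Sigma_K$. Let $b$ be a power of two satisfying (2), and let $n$ be the least power of two with $n\ge C_1K\log M$. Then

$$n(3b)^d\le CK\ell^d\log^{d+1}M,\qquad \nu\le CK\ell^d\log^{d+4}M/m .$$

If $\nu>1$, the zero candidate has excess risk at most $\nu$. Otherwise Theorem 7 applies to the candidate $(b,n)$. There are $O(\log^2M)$ candidates, so Theorem A.2 gives (3). Substituting the function from Proposition 2 gives (4) and the bound on the number of features. ∎

**Proof of Corollary 9.** Take the intervals $[2^{-j-1},2^{-j}]$ for $1\le j\le\lceil\log_2M\rceil$, together with their reflections about $1/2$. Their products form $O(\log^dM)$ boxes $I$. These cover the cube except for a set of probability $O(1/M)$, on which we predict zero. The concentric doubles $2I$ lie in the cube and have bounded overlap.

Let $\zeta_I$ be the function $\zeta$ of Proposition 1, transported affinely to $2I$ and set to zero elsewhere. For each $I$, retain each of the $2m$ examples with probability $\zeta_I(x)$. Put $\pi_I=\int\zeta_I\,d\rho$. Given their number $m_I$, the retained examples are independent with law $\rho_I=\zeta_I\rho/\pi_I$, and their regression function is still $f$.

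Map $2I$ onto $X$. By Proposition 1, $\rho_I$ becomes regular with $\ell=O(\log^2M)$. This change of variables shrinks frequencies, so it preserves $\Sigma_K$. On $I$, predict with the output of Algorithm 2 run on two equal parts of the retained sample, or with zero if $m_I<2$.

On $I$ we have $\rho\le C\pi_I\rho_I$. Also, $\mathbb E[1/(m_I+1)]\le1/(2m\pi_I)$. By (3), for every $g\in\Sigma_K$,

$$\mathbb E\int_I|\hat f-f|^2d\rho\le C\int_{2I}|f-g|^2d\rho+CK\log^{3d+4}M/m .$$

Sum over $I$ and apply Proposition 2. ∎

**Proof of Theorem 10.** Take $g'$ and $U$ from Proposition 3. Let $H=\|\omega\|_\infty$, so that $1\le H\le2\|p\|_\infty$. Let $P$ be the polynomial in Definition 1. Write $Q_S$ for the projection onto the orthogonal complement of $V_S$ in $L^2(\omega\,dx)$.

Put $j_0=\lceil2\log_2M\rceil$, and let $U^+$ be the set of integer points within distance $(4j_0+2)b$ of $U$. For $C_2$ large, $|U^+|\le N$.

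*Screening.* We claim that, for every finite $S$,

$$\sum_{u\notin U^+}|\langle Q_Sg',e_u\rangle_\omega|^2\le CHM^{-4}\|g'\|_\omega^2 . \tag{6}$$

For $1\le j\le j_0$, let $T_j$ be the filter of the set of points within distance $4jb$ of $U$, and let $R_j=I-T_j$. The symbol of $R_j$ vanishes within distance $(4j-1)b$ of $U$ and equals one beyond distance $(4j+1)b$.

Both $T_j$ and $R_j$ are self-adjoint contractions on $L^2(dx)$. By Lemma 4 and smoothness, conjugation by $\omega^{1/2}$ changes them by at most $1/4$. On $L^2(\omega\,dx)$ they therefore have norm at most $5/4$, and they differ from their adjoints by at most $1/2$.

Put $\psi=Q_Sg'\in V_{S\cup U}$ and $\psi_j=R_j\psi\in V_S$. Then $R_{j+1}\psi_j=\psi_{j+1}$. The function $v=R_{j+1}\psi_{j+1}$ lies in $V_S$, so $\langle\psi,v\rangle_\omega=0$. Since $\ell\le b$, its spectrum is disjoint from that of $(P+\nu)T_j\psi$. Using $\omega\ge1/M$, we get

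$$|\langle\psi_j,v\rangle_\omega|=|\langle T_j\psi,v\rangle_\omega|\le M^{-3}\|T_j\psi\|_2\|v\|_2\le2M^{-2}\|g'\|_\omega\|\psi_{j+1}\|_\omega .$$

On the other hand, $\|\psi_{j+1}\|_\omega^2=\langle R_{j+1}\psi_j,\psi_{j+1}\rangle_\omega$ differs from $\langle\psi_j,v\rangle_\omega$ by at most $\frac12\|\psi_j\|_\omega\|\psi_{j+1}\|_\omega$. Hence

$$\|\psi_{j+1}\|_\omega\le\tfrac12\|\psi_j\|_\omega+2M^{-2}\|g'\|_\omega ,$$

and so $\|\psi_{j_0}\|_\omega\le CM^{-2}\|g'\|_\omega$. Now write

$$\omega\psi=(P+\nu)T_{j_0}\psi+(p-P)T_{j_0}\psi+\omega\psi_{j_0}.$$

The first term has spectrum in $U^+$. The other two have $L^2(dx)$ norm at most $C\sqrt HM^{-2}\|g'\|_\omega$. Parseval's identity gives (6).

*Counting the selections.* Let $F=fp/\omega$. Completing the square shows that $\|f-h\|_\rho^2+\nu\|h\|_2^2$ equals $\|F-h\|_\omega^2$ plus a nonnegative constant. Therefore $F-h_t=Q_{S_t}F$, and

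$$W:=\|F-g'\|_\omega^2\le C\big(\|f-g\|_\rho^2+1/M\big),\qquad \|g'\|_\omega^2\le2W+2 .$$

The correlation $\langle F-h_t,e_u\rangle_\omega$ is zero for $u\in S_t$ and equals $\langle f-h_t,e_u\rangle_\rho$ otherwise. The selected frequency $u_t$ thus maximizes its modulus over $\mathbb Z^d$. Call this maximum $\gamma_t$.

Since $\|e_u\|_\omega^2\le2$, step $t$ decreases $\|Q_{S_t}(F-g')\|_\omega^2$ by at least $\frac12|\langle Q_{S_t}(F-g'),e_{u_t}\rangle_\omega|^2$. These decreases sum to at most $W$. At least $N$ of the first $2N$ selections lie outside $U^+$. By (6), one of them has

$$\gamma_t^2\le4W/N+CHM^{-4}(W+1).$$

For this $t$, apply Parseval's identity, treating $U^+$ and its complement separately:

$$\|\omega(F-h_t)\|_2^2\le N\gamma_t^2+2\|\omega Q_{S_t}(F-g')\|_2^2+CHM^{-4}(W+1)\le CH(W+1/M).$$

Finally, $p(f-h_t)=\omega(F-h_t)+\nu h_t$, and $\nu\|h_t\|_2^2\le\mathcal E(0)\le1$. Thus $\|p(f-h_t)\|_2^2\le CH(W+1/M)$, which is the claim. ∎

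**Proof of Proposition 11.** Fix a large integer $a$ and let $q\to\infty$. Take

$$p(x)=c_q\cos^{2q}(x/2),\qquad g(x)=\tfrac12\sin^{2aq}(x/2),$$

where $c_q=O(\sqrt q)$ is the normalizing constant. These are trigonometric polynomials of degrees $q$ and $aq$, and $\|g\|_A=1/2$. By Laplace's method,

$$I_a:=\int\sin^{2aq}(x/2)\,p\,dx=\alpha_a^{\,q+o(q)},\qquad \alpha_a=\max_{0\le t\le1}t^a(1-t)\in\Big[\frac1{e(a+1)},\frac1{a+1}\Big].$$

Set $M=s=\lceil2^{-q}I_a^{-2}\rceil$ and $\varepsilon=2I_a$, and let

$$f(x)=g(x)+\varepsilon\sum_{j=1}^{2^q}\cos\big((a+3)qjx\big).$$

Then $\log M$ is of order $q$. Since $2^q\varepsilon\to0$, we have $|f|\le1$ for large $q$.

Where $\cos(x/2)\ge\alpha_a$, we have $|p'|/p\le q/\alpha_a$. Elsewhere, $M|p'|\le2^{-q+o(q)}$. So $\log(p+1/M)$ is $O(q)$-Lipschitz, and the inputs are $O(\log M)$-smooth.

Call the frequencies $\pm(a+3)qj$ in the sum *decoys*. Their exponentials are orthogonal to one another and to $g$, both in $L^2_\rho$ and in $L^2(dx)$. No integer frequency correlates with two of these components. In particular,

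$$\|f-g\|_\rho^2=2^q\varepsilon^2/2\le4/M .$$

Suppose that only decoys have been selected so far. Then the correlations with the residual are as follows.

- An unselected decoy has correlation $\varepsilon/2$, and its neighbors have strictly less.
- A frequency near a selected decoy has correlation at most $\nu\varepsilon/2$.
- Every other frequency has correlation at most $\int gp\,dx=\varepsilon/4$.

By induction, the first $2^{q+1}$ selections are decoys. During these steps clipping is inactive, and $f-\bar h_t-g$ is orthogonal to $g$. Hence

$$\|f-\bar h_t\|_\rho^2\ge\|g\|_\rho^2=I_{2a}/4=M^{-\gamma_a+o(1)},\qquad \gamma_a=\frac{\log(1/\alpha_{2a})}{\log\big(1/(2\alpha_a^2)\big)} .$$

As $a\to\infty$, $\gamma_a\to1/2$. Choose $a$ with $\gamma_a<1/2+\eta$. For this fixed $a$, we have $2^q\ge M^c$ for some $c>0$ and all large $q$. ∎
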